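# Intersections of Smoothly Moving Prox-Regular and Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a uniformly convex and uniformly smooth Banach space, we consider the intersection of a closed uniformly $R$-prox-regular set with a summand of a ball of radius $r<R$. The summand is translated along a curve with bounded Lipschitz derivative. The intersection must stay nonempty, but the sets may touch. If the moduli of smoothness and convexity have power types $p$ and $q$, then away from the ends of the time interval the intersection is Hölder continuous with exponent $1/(q-p+1)$. This exponent is sharp in that class of spaces. In $L_m$, $1<m<\infty$, it improves to $\min\{m,2\}/\max\{m,2\}$, which is sharp in dimension at least three. A Lipschitz estimate that is uniform over such motions holds in Hilbert spaces, and only in spaces isomorphic to them. In a Hilbert space we also allow smooth deformations of the sets, and construct a retraction onto the intersection that is jointly Lipschitz in the point and the parameter.

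## 1. Introduction

The square root of a nonnegative Lipschitz function is in general only Hölder continuous with exponent $1/2$. By Glaeser's inequality [7], however, the root is Lipschitz if the function is nonnegative on the whole line and has a Lipschitz derivative. The same root appears in geometry: a disc that enters a half-plane to depth $d$ cuts out a segment of width of order $\sqrt d$.

G. E. Ivanov and M. S. Lopushanski [9] used separation by a sphere to prove that the intersection of a prox-regular set with a summand of a smaller ball depends continuously on both sets, as long as it is nonempty. We ask whether this intersection becomes more regular when the sets move smoothly and are still allowed to touch. It does, and the gain is governed by both the convexity and the smoothness of the norm.

Let $E$ be a real Banach space with $\dim E\ge2$. We write $\mathfrak B_r(a)$ for the closed ball with center $a$ and radius $r$, and put $\mathfrak B_r=\mathfrak B_r(0)$. The distance from a point to a set is $\varrho(x,A)$, and the Hausdorff distance is $h(A,B)$. A set $C$ is a *summand* of $\mathfrak B_r$ if $C+C'=\mathfrak B_r$ for some set $C'$.

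A set $A$ is *uniformly $R$-prox-regular* [4] if the following holds: whenever $\|z\|<1$ and $a$ is a nearest point of $A$ to $a+tz$ for some $t>0$, it is the only nearest point to $a+Rz$. This class extends H. Federer's sets of positive reach [5] and, in Euclidean space, J.-P. Vial's weakly convex sets [18]. For the Hilbert space theory see [16]. For $0<r<R$, we call $(A,C)$ an *$(R,r)$-pair* if $A$ is closed and uniformly $R$-prox-regular and $C$ is a closed convex summand of $\mathfrak B_r$.

The *moduli of convexity and smoothness* of $E$ are
$$\delta(t)=\inf\Big\{1-\frac{\|x+y\|}2:\ x,y\in\mathfrak B_1,\ \|x-y\|\ge t\Big\},\qquad 0\le t\le2,$$
$$\beta(t)=\sup\Big\{\frac{\|x+y\|+\|x-y\|}2-1:\ \|x\|=1,\ \|y\|\le t\Big\},\qquad t\ge0.$$
Throughout, $E$ is uniformly convex and uniformly smooth, i.e., $\delta(t)>0$ for $t>0$ and $\beta(t)=o(t)$ as $t\to0$. We say that $E$ has *power types* $(p,q)$, where $1<p\le2\le q<\infty$, if for some $M>0$
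$$\beta(t)\le Mt^p,\qquad \delta(t)\ge t^q/M\qquad\forall t\in(0,2].\tag{1.1}$$
For a unit vector $z$, $J(z)$ denotes the unique functional of norm one with $\langle J(z),z\rangle=1$.

## 2. Theorems on the Modulus of Continuity of the Intersection

Lipschitz estimates for the intersection of moving convex sets go back to J.-J. Moreau [15]. They require one set to meet the interior of the other, which excludes touching. M. V. Balashov and D. Repovš removed this requirement when one set is uniformly convex and the other is convex [2]. For moduli of second order, they also allowed the other set to be weakly convex [3, Theorem 3.6]. G. E. Ivanov [8] proved that the intersection operator is uniformly continuous and has a uniformly continuous selection; see also [9, Theorem 2.2].

These results without an interior point concern arbitrary Hausdorff continuous motions. In that generality the modulus of convexity is an obstruction (cf. [1]). A Lipschitz motion gives only the exponent $1/2$, even in the Euclidean plane.

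Let $T\subset\mathbb R$ be an open interval, and let $T_\eta=\{t:[t-\eta,t+\eta]\subset T\}$. A differentiable curve $c\colon T\to E$ is called *$K$-smooth* if $\|c'\|\le K$ and $c'$ is Lipschitz with constant $K$.

**Theorem 2.1** (on the modulus of continuity). *Let $E$ be uniformly convex and uniformly smooth, let $(A,C)$ be an $(R,r)$-pair, and let $c\colon T\to E$ be $K$-smooth. Assume that*
$$F(t)=A\cap(C+c(t))\ne\emptyset\qquad\forall t\in T.$$
*Then for each $\eta>0$ there is a number $N$, depending only on $r,R,K,\eta$, such that for all $\varepsilon\in(0,1]$ and $t_0,t_1\in T_\eta$*
$$|t_1-t_0|\le\frac{\varepsilon\,\delta(\varepsilon)}{N\beta(\varepsilon)}\quad\Longrightarrow\quad h(F(t_0),F(t_1))\le2r\varepsilon.$$

Taking $\varepsilon^{q-p+1}=NM^2|t_1-t_0|$, and subdividing longer intervals, we obtain the following.

**Corollary 2.1.** *If in addition (1.1) holds, then*
$$h(F(t_0),F(t_1))\le L|t_1-t_0|^{1/(q-p+1)}\qquad\forall t_0,t_1\in T_\eta:\ |t_1-t_0|\le1,$$
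*where $L$ depends only on $r,R,K,\eta,M,p,q$. In particular, $F$ is Lipschitz on $T_\eta$ if $E$ is a Hilbert space.*

**Theorem 2.2** (on the spaces $L_m$). *Under the assumptions of Theorem 2.1, let $E=L_m(\mu)$, $1<m<\infty$. Then the estimate of Corollary 2.1 holds with the exponent $\min\{m,2\}/\max\{m,2\}$.*

The limits of these results can already be seen on two balls. The sets $E\setminus\operatorname{int}\mathfrak B_2$ and $\mathfrak B_1$ form a $(2,1)$-pair. For a curve $c$ with values in $E\setminus\operatorname{int}\mathfrak B_1$, the corresponding intersection
$$F_c(t)=\mathfrak B_1(c(t))\setminus\operatorname{int}\mathfrak B_2$$
is nonempty (Lemma 6.1).

**Theorem 2.3** (on sharpness).

(1) *Let $1<p\le2\le q<\infty$ and $p<q$. There is a normed plane $E$ of power types $(p,q)$ with the following property. For every sufficiently small $\sigma>0$, some affine $2$-smooth curve $c\colon\mathbb R\to E\setminus\operatorname{int}\mathfrak B_1$ satisfies*
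$$h(F_c(\sigma),F_c(0))\ge(2^{-q}\sigma)^{1/(q-p+1)}.$$

(2) *Let $E=L_m(\mu)$, $1<m<\infty$, $\dim E\ge3$. There are $\gamma>0$ and an affine curve $c\colon\mathbb R\to E\setminus\operatorname{int}\mathfrak B_1$ such that, for all small $|t|$,*
$$h(F_c(t),F_c(0))\ge\gamma|t|^{\min\{m,2\}/\max\{m,2\}}.$$

**Theorem 2.4** (on the Lipschitz property). *Let $E$ be uniformly convex and uniformly smooth. Assume that there is a number $L$ such that every $2$-smooth curve $c\colon(-1,1)\to E\setminus\operatorname{int}\mathfrak B_1$ satisfies*
$$h(F_c(t),F_c(0))\le L|t|\qquad\forall t\in[-1/2,1/2].\tag{2.1}$$
*Then $E$ is isomorphic to a Hilbert space.*

Together with Corollary 2.1, this shows that a Banach space is isomorphic to a Hilbert space if and only if it has an equivalent uniformly convex and uniformly smooth norm with property (2.1). We do not describe all norms with this property. Power types $(2,2)$ are sufficient for it, while $\ell_m^3$ with $m\ne2$ fails it.

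**Remark 2.1.** Let $z$ be a unit vector of the Euclidean plane.

- For $c(t)=(1+|t|^{1+\alpha})z$ with $0\le\alpha<1$, the diameter of $F_c(t)$ is of order $|t|^{(1+\alpha)/2}$ as $t\to0$. So a Hölder derivative is not enough for the Lipschitz property.
- The curve $c(t)=(1+t)z$, $t>0$, shows that the ends of $T$ must be avoided.
- The multifunction $\mathfrak B_1(tz)\setminus\operatorname{int}\mathfrak B_1$ is discontinuous at $t=0$, so $r=R$ is not allowed.

## 3. Theorem on a Lipschitz Retraction onto the Intersection

In a Hilbert space the sets may be deformed as well as translated. Let $H$ and $Y$ be real Hilbert spaces. We call a multifunction $A\colon Y\to2^H$ *$K$-smooth* if to each point $(t,x)$ of its graph one can assign a bounded linear operator $V(t,x)\colon Y\to H$ so that:

(a) $\|V(t,x)-V(s,y)\|\le K(\|t-s\|+\|x-y\|)$ whenever $x\in A(t)$ and $y\in A(s)$;

(b) for all $x\in A(t)$ and $s\in Y$ there is $y\in A(s)$ with
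$$\|y-x\|\le K\|s-t\|,\qquad\|y-x-V(t,x)(s-t)\|\le K\|s-t\|^2.$$

Letting $s\to t$ in (b) gives $\|V(t,x)\|\le K$. A set translated by a map with bounded Lipschitz derivative is $K$-smooth for some $K$. For $Y=\mathbb R$, so is a set carried by the flow of a bounded Lipschitz vector field.

**Theorem 3.1** (on a Lipschitz retraction). *Let $0<r<R$, let $I$ be a nonempty index set, and let $A$ and $C_i$, $i\in I$, be $K$-smooth multifunctions from $Y$ to $H$. Assume that $(A(t),C_i(t))$ is an $(R,r)$-pair for all $t$ and $i$, and that*
$$F(t)=A(t)\cap\bigcap_{i\in I}C_i(t)\ne\emptyset\qquad\forall t\in Y.$$
*Then there is a map $\pi\colon Y\times H\to H$ such that $\pi(t,\cdot)$ is a retraction of $H$ onto $F(t)$ for every $t$, and*
$$\|\pi(t,x)-\pi(s,y)\|\le L(\|t-s\|+\|x-y\|)\qquad\forall t,s\in Y,\ \forall x,y\in H.$$
*The number $L$ depends only on $r$, $R$, and $K$.*

In particular, $F$ is Lipschitz, and a Lipschitz selection passes through every point of its graph. The second assertion cannot be obtained by applying a standard selector to $F(t)$. Indeed, in infinite dimensions there is no Lipschitz way to choose a point in every closed bounded convex set [17].

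Applying Theorem 3.1 to $A\cap(u(t)-C)$ gives a Lipschitz solution of the splitting problem for selections studied in [2, 3, 8], for smooth data.

**Corollary 3.1.** *Let $(A,C)$ be an $(R,r)$-pair in $H$. Every map $u\colon Y\to A+C$ with bounded Lipschitz derivative is the sum of a Lipschitz map into $A$ and a Lipschitz map into $C$.*

## 4. Auxiliary Results

By T. Figiel's results [6, Proposition 10 and Corollary 11], there is an absolute constant $N_0$ such that
$$\frac{\beta(t)}{t^2}\le N_0\frac{\beta(s)}{s^2}\quad(0<s\le t),\qquad\frac{\delta(s)}{s^2}\le N_0\frac{\delta(t)}{t^2}\quad(0<s\le t\le2).\tag{4.1}$$
Since $\delta(2)\le1\le\beta(2)$, it follows that
$$\frac{4\delta(t)}{N_0}\le t^2\le4N_0\beta(t)\qquad\forall t\in(0,2].\tag{4.2}$$
The function $\beta$ is convex and $\beta(0)=0$, so $\beta(t)/t$ is nondecreasing.

Let $\|z\|=1$, $f=J(z)$, and $a,b>0$. The definitions of the moduli give
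$$a+\langle f,u\rangle\le\|az+u\|\le a+\langle f,u\rangle+2a\beta(\|u\|/a)\qquad\forall u\in E,\tag{4.3}$$
$$\|az+bu\|\le a+b-2\min\{a,b\}\,\delta(\|z-u\|)\qquad\forall u\in\mathfrak B_1.\tag{4.4}$$

**Theorem 4.1** (on separation [9, Theorem 2.1]). *Let $(A,C)$ be an $(R,r)$-pair in a uniformly convex and uniformly smooth Banach space, with $\operatorname{int}C\ne\emptyset$ and $A\cap\operatorname{int}C=\emptyset$. Then there are points $a,b$ such that*
$$\operatorname{int}C\subset\operatorname{int}\mathfrak B_r(b)\subset\operatorname{int}\mathfrak B_R(a)\subset E\setminus A.$$

In the next lemma we shrink $C$ until it only touches $A$, and then separate. This device is taken from the proof of [9, Lemma 7.3].

**Lemma 4.1.** *Let $(A,C)$ be an $(R,r)$-pair, $A\cap C\ne\emptyset$, and $x'\in C\setminus A$. Then there are $\tau\in(0,1]$, $w\in C$, and a unit vector $z$ such that the point $y=x'+\tau(w-x')$ lies in $A\cap C$, and*
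$$A\cap\operatorname{int}\mathfrak B_R(y+Rz)=\emptyset,\qquad C\subset\mathfrak B_r(w+rz).\tag{4.5}$$

*Proof.* Let $C+C'=\mathfrak B_r$, and choose $x''\in A\cap C$. Let $U$ be the ball with center $(x'+x'')/2$ and radius $r\delta(\|x'-x''\|/r)>0$. Then $U+C'\subset\mathfrak B_r=C+C'$. Comparing support functions gives $U\subset C$, so $\operatorname{int}C\neq\emptyset$.

Put $C_\lambda=x'+\lambda(C-x')$ and $\tau=\inf\{\lambda\in(0,1]:A\cap C_\lambda\ne\emptyset\}$. Since $A$ is closed and $C$ is bounded, $\tau>0$. Each interior point of $C_\tau$ lies in some $C_\lambda$ with $\lambda<\tau$, so $A\cap\operatorname{int}C_\tau=\emptyset$. As $C_\tau$ is a summand of $\mathfrak B_{\tau r}$, Theorem 4.1 provides $a,b$ with
$$C_\tau\subset\mathfrak B_{\tau r}(b),\qquad\|a-b\|\le R-\tau r,\qquad A\cap\operatorname{int}\mathfrak B_R(a)=\emptyset.$$

By the choice of $\tau$, there are $y_k\in C_\tau$ with $\varrho(y_k,A)\to0$. Write $b-y_k=\tau ru_k$ with $u_k\in\mathfrak B_1$. Then $\liminf\|a-b+\tau ru_k\|\ge R$. Hence $a-b=(R-\tau r)z$ for a unit vector $z$, and $u_k\to z$ by (4.4).

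So $y_k$ converges to $y=b-\tau rz\in A\cap C_\tau$, and $a=y+Rz$. Finally, apply the homothety with center $x'$ and ratio $1/\tau$ to the inclusion $C_\tau\subset\mathfrak B_{\tau r}(y+\tau rz)$, and let $w$ be the image of $y$. $\square$

## 5. Proof of Theorems 2.1 and 2.2

After rescaling we assume that $r=1$. We also assume that $\eta\le1$, and write $R=1+2\kappa$. The sign $\lesssim$ denotes an inequality up to a factor that depends only on $R,K,\eta$, and on $m$ when $E=L_m$.

For a unit vector $z$ and $\xi\in\mathfrak B_1(z)$, put
$$G(z,\xi)=1+\kappa-\|(1+\kappa)z-\xi\|,\qquad D(z,\xi)=\|\kappa z+\xi\|-\kappa.$$
Since $\langle J(z),\xi\rangle\ge0$, we have $D(z,\xi)\ge0$. Inequality (4.4) with $u=z-\xi$ gives
$$G(z,\xi)\ge2\min\{\kappa,1\}\,\delta(\|\xi\|).\tag{5.1}$$

The following lemma plays the role of Glaeser's inequality. The sets must still meet after time $t_1$, and this limits the speed at which they can be moving apart at time $t_1$.

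**Lemma 5.1.** *Under the assumptions of Theorem 2.1, let $t_0,t_1\in T_\eta$, $\sigma=|t_1-t_0|\in(0,\eta]$, and $x\in F(t_0)$. Suppose that $\varrho(x,F(t_1))>K\sigma$. Then there are $\tau\in(0,1]$, a unit vector $z$, and a nonzero $\xi\in\mathfrak B_1(z)$ such that*
$$\varrho(x,F(t_1))\le K\sigma+\tau\|\xi\|,\tag{5.2}$$
$$\tau G(z,\xi)\le\frac\sigma s\big(D(z,\xi)+N_1\beta(s)\big)\qquad\forall s\in[\sigma,\eta],\tag{5.3}$$
*where $N_1$ depends only on $R$ and $K$.*

*Proof.* Shifting or reversing time and translating $C$, we may assume that $t_1=0$, $t_0=-\sigma$, and $c(0)=0$. Put $\Delta=-c(-\sigma)$ and $x'=x+\Delta$. Then $x'\in C$ and $\|\Delta\|\le K\sigma$, so $x'\notin A$.

Take $\tau,w,z,y$ from Lemma 4.1 and put $\xi=x'-w$. Then $\xi\in\mathfrak B_1(z)$ by (4.5), and
$$x'-y=\tau\xi\ne0,\qquad y-w=(1-\tau)\xi.$$
Since $y\in F(0)$, this proves (5.2).

Let $\nu=\langle J(z),c'(0)\rangle$. For $0<|t|\le\eta$ we have $\|c(t)\|\le K|t|$ and $\|c(t)-tc'(0)\|\le Kt^2$. Therefore (4.1)–(4.3) give
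$$\|\kappa z-c(t)\|\le\kappa-t\nu+N_2\beta(|t|),\tag{5.4}$$
with $N_2$ depending only on $R$ and $K$.

As $x\in A$, the first relation in (4.5) yields
$$1+2\kappa\le\|y+Rz-x\|\le\|(1+\kappa)z-\tau\xi\|+\|\kappa z-c(-\sigma)\|.$$
By convexity of the norm, the first term on the right is at most $1+\kappa-\tau G(z,\xi)$. Using (5.4), we get
$$\tau G(z,\xi)\le\sigma\nu+N_2\beta(\sigma).\tag{5.5}$$

Now let $s\in[\sigma,\eta]$. By (4.5), any point of the nonempty set $F(s)$ lies in $\mathfrak B_1(w+z+c(s))$ and outside $\operatorname{int}\mathfrak B_R(y+Rz)$. So the centers of these two balls are at least $R-1$ apart:
$$2\kappa\le\|2\kappa z+(1-\tau)\xi-c(s)\|\le\|\kappa z+(1-\tau)\xi\|+\|\kappa z-c(s)\|.$$
The first term on the right is at most $\kappa+D(z,\xi)$. Using (5.4) again, we get
$$s\nu\le D(z,\xi)+N_2\beta(s).\tag{5.6}$$
Since $\beta(\sigma)\le(\sigma/s)\beta(s)$, inequalities (5.5) and (5.6) imply (5.3) with $N_1=2N_2$. $\square$

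**Proof of Theorem 2.1.** Let $0<\sigma=|t_1-t_0|\le\varepsilon\delta(\varepsilon)/(N\beta(\varepsilon))$. By (4.2), for large $N$ we have $\sigma\le\eta$ and $K\sigma\le\varepsilon$. By symmetry, it is enough to show that $\varrho(x,F(t_1))\le2\varepsilon$ for every $x\in F(t_0)$.

Suppose that this fails for some $x$. Take $\tau,z,\xi$ from Lemma 5.1, put $\theta=\|\xi\|\le2$, and write $G,D$ for $G(z,\xi),D(z,\xi)$. By (5.2), $\theta\ge\tau\theta>\varepsilon$.

Inequality (4.3) shows that
$$D\le\langle J(z),\xi\rangle+2\kappa\beta\Big(\frac\theta\kappa\Big),\qquad G\ge\langle J(z),\xi\rangle-2(1+\kappa)\beta\Big(\frac\theta{1+\kappa}\Big).$$
Together with (4.1), (4.2), and (5.1), this gives
$$D+N_1\beta(\theta)\lesssim G+\beta(\theta)\lesssim G\,\frac{\beta(\theta)}{\delta(\theta)}.$$

Put $s=\eta\theta/2\le\min\{\eta,\theta\}$. If $s\ge\sigma$, we divide (5.3) by $G>0$ and obtain
$$\tau\theta\lesssim\sigma\,\frac{\beta(\theta)}{\delta(\theta)}.$$
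If $s<\sigma$, then $\tau\theta\le2\sigma/\eta$, and the same estimate follows from (4.2).

Since $\theta>\varepsilon$, (4.1) gives $\beta(\theta)/\delta(\theta)\le N_0^2\beta(\varepsilon)/\delta(\varepsilon)$. Thus $\varepsilon<\tau\theta\lesssim\varepsilon/N$, which is impossible for large $N$. $\square$

**Lemma 5.2.** *If $E=L_m(\mu)$, $1<m<\infty$, then there is $N_3\ge1$, depending only on $m$ and $\kappa$, such that $D(z,\xi)\le N_3G(z,\xi)$ for all unit $z$ and all $\xi\in\mathfrak B_1(z)$.*

*Proof.* Put $\lambda=1/(1+\kappa)$ and $\omega=1/\kappa$. For real $a,b$, let
$$\Phi(a,b)=|a+\omega b|^m-(1+\omega)|a|^m+\omega|a-b|^m,$$
$$\Psi(a,b)=(1-\lambda)|a|^m+\lambda|a-b|^m-|a-\lambda b|^m.$$
Both functions are continuous, even, and homogeneous of degree $m$, and both vanish for $b=0$. By strict convexity, $\Psi>0$ for $b\ne0$. By Taylor's formula, $\Phi(1,b)/b^2$ and $\Psi(1,b)/b^2$ have positive limits as $b\to0$. By compactness, $\Phi\le N_4\Psi$ for some $N_4=N_4(m,\kappa)$.

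Integrate this inequality with $a=z(\cdot)$ and $b=\xi(\cdot)$. In terms of the nonnegative numbers
$$d=\|z+\omega\xi\|^m-1,\qquad e=1-\|z-\xi\|^m,\qquad g=1-\|z-\lambda\xi\|^m,$$
we obtain $d-\omega e\le N_4(g-\lambda e)$. Integrating $\Psi\ge0$ gives $\lambda e\le g$. Hence $d\le(N_4+\omega/\lambda)g$. It remains to note that $D(z,\xi)\le\kappa d$ and $G(z,\xi)\ge(1+\kappa)g/m$. $\square$

**Proof of Theorem 2.2.** The space $L_m$ has power types $p=\min\{m,2\}$ and $q=\max\{m,2\}$ [12, Sec. 1.e]. It suffices to consider $\sigma\le\eta$ and to show, in the notation of Lemma 5.1, that $\tau\|\xi\|\lesssim\sigma^{p/q}$.

Put $s=2N_3\sigma/\tau\ge\sigma$. If $s>\eta$, then $\tau\|\xi\|\le2\tau\lesssim\sigma$. Otherwise (5.3) and Lemma 5.2 give
$$G(z,\xi)\le\tfrac12G(z,\xi)+\tfrac12N_1\beta(s).$$
By (5.1), it follows that $\|\xi\|^q\lesssim(\sigma/\tau)^p$. Hence $\tau\|\xi\|\lesssim\tau^{1-p/q}\sigma^{p/q}\le\sigma^{p/q}$. $\square$

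## 6. Proof of Theorems 2.3 and 2.4

**Lemma 6.1.** *The sets $E\setminus\operatorname{int}\mathfrak B_2$ and $\mathfrak B_1$ form a $(2,1)$-pair. If $c(t)=(1+d)z$ with $\|z\|=1$ and $d\ge0$, then*
$$F_c(t)\supset c(t)+\{y\in\mathfrak B_1:\langle J(z),y\rangle\ge1-d\}.\tag{6.1}$$
*If $d=0$, then $F_c(t)=\{2z\}$.*

*Proof.* By strict convexity, the only point of $E\setminus\operatorname{int}\mathfrak B_2$ nearest to $x$, where $0<\|x\|<2$, is $2x/\|x\|$. This proves the first assertion. The functional $J(z)$ is at least $2$ on the right-hand side of (6.1), which proves the inclusion. The last assertion again follows from strict convexity. $\square$

**Proof of Theorem 2.3.** (1) Equip $\mathbb R^2$ with the Day–James norm, which is the $\ell_q$-norm on the quadrants $xy\ge0$ and the $\ell_p$-norm on the quadrants $xy\le0$. The gradients of the two pieces agree on the axes. So away from the origin the gradient of the norm is locally Hölder of order $p-1$, and $\beta$ has power type $p$.

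The dual norm has the same form with the conjugate exponents $q'\le2\le p'$, so its modulus of smoothness has power type $q'$. By the duality of the moduli [12, Sec. 1.e], $\delta$ has power type $q$.

Given a small $\sigma>0$, define $\theta$ by $\sigma=2^q\theta^{q-p+1}$. Since $q>p$, we may assume that $\sigma\le\theta<1/2$. Consider the $2$-smooth affine curve
$$c(t)=(t-\theta,\ 1+\theta^{p-1}t).$$
We check that $\|c(t)\|\ge1$. For $t\ge0$ the second coordinate is at least $1$. Let $t=-s<0$. If the second coordinate is negative, then $s>1$, and the first coordinate is less than $-1$. Otherwise
$$\|c(t)\|^p=(\theta+s)^p+(1-\theta^{p-1}s)^p\ge p\theta^{p-1}s+1-p\theta^{p-1}s=1.$$

Next we show that $F_c(0)$ lies in the half-plane $x<0$. Let $(x,y)\in\mathfrak B_1(c(0))$ with $x\ge0$. Then $x\le1-\theta$ and $y\ge0$. If $y\le1$, then $\|(x,y)\|\le x+y<2$. If $y>1$, then
$$\|(x,y)\|\le1+\|(x,y-1)\|<1+\|(x+\theta,y-1)\|\le2.$$
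In both cases $(x,y)\notin F_c(0)$.

On the other hand, $c(\sigma)=(\sigma-\theta,\,1+(2\theta)^q)$, so
$$\|(\theta,2)-c(\sigma)\|^q=(2\theta-\sigma)^q+(1-(2\theta)^q)^q\le1.$$
Since $\|(\theta,2)\|\ge2$, we get $(\theta,2)\in F_c(\sigma)$. Hence $h(F_c(\sigma),F_c(0))\ge\theta$, as required.

(2) We work in an isometric copy of $\ell_m^3$ in $E$. Put
$$z_0=2^{-1/m}(1,1,0),\qquad e=(1,-1,0),\qquad e'=(0,0,1).$$
The functional $J(z_0)$ vanishes on $e$ and $e'$. Let $c(t)=z_0+te$ if $m\ge2$, and $c(t)=z_0+te'$ if $m<2$. Write $c(t)=(1+d)z$ with $\|z\|=1$. Then $d\ge0$, and $d$ is of order $|t|^{\min\{m,2\}}$ as $t\to0$.

If $m\ge2$, the third coordinate of $z$ is zero. The two points $(1-d)z\pm d^{1/m}e'$ lie in $\mathfrak B_1$, because $(1-d)^m+d\le1$.

If $m<2$, the first two coordinates of $z$ are equal and bounded away from zero. By Taylor's formula,
$$\|(1-d)z\pm\gamma_0\sqrt d\,e\|^m\le(1-d)^m+O(\gamma_0^2d)\le1$$
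for a small fixed $\gamma_0>0$.

In both cases $J(z)$ equals $1-d$ at the two points. By (6.1), the diameter of $F_c(t)$ is at least a constant times $d^{1/\max\{m,2\}}$. Since $F_c(0)$ is a single point, $h(F_c(t),F_c(0))$ is at least half of this diameter. $\square$

**Proof of Theorem 2.4.** Let $\|z\|=1$, $y\in\mathfrak B_1$, and $1-\langle J(z),y\rangle=t_0^2$ with $0\le t_0\le1/2$. For the $2$-smooth curve $c(t)=(1+t^2)z$, Lemma 6.1 gives $c(t_0)+y\in F_c(t_0)$ and $F_c(0)=\{2z\}$. By (2.1),
$$\|y-z\|\le Lt_0+t_0^2\le(L+1)\sqrt{1-\langle J(z),y\rangle}.\tag{6.2}$$

Let $X\subset E$ be a finite-dimensional subspace with $\dim X\ge2$. By Alexandrov's theorem, the norm of $X$ has a second-order expansion at some unit vector $z$. Thus, on $X_0=X\cap\ker J(z)$, there is a quadratic form $Q$ such that
$$\|z+u\|=1+Q(u)+o(\|u\|^2),\qquad u\in X_0,\ u\to0.$$
For $u\in X_0$, put
$$y_t=\frac{z+tu}{\|z+tu\|}=z+tu-t^2Q(u)z+o(t^2).$$
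Substituting $y_t$ into (6.2) shows that $Q$ is positive definite.

We claim that
$$u,v\in X_0,\quad\|v\|=1,\quad Q(u)<Q(v)\quad\Longrightarrow\quad\|u\|\le L+1.\tag{6.3}$$
Changing the sign of $u$ if necessary, we have $Q(u+v)\ge Q(u)+Q(v)>2Q(u)$. The line $c(t)=z+tv$ misses $\operatorname{int}\mathfrak B_1$. The point
$$x_t=c(t)+y_t=(2-t^2Q(u))z+t(u+v)+o(t^2)$$
lies in $\mathfrak B_1(c(t))$, and for small $t\ne0$
$$\|x_t\|=2+t^2\big(\tfrac12Q(u+v)-Q(u)\big)+o(t^2)>2.$$
Hence $x_t\in F_c(t)$, and $\|x_t-2z\|\le L|t|$ by (2.1). Letting $t\to0$, we get $\|u+v\|\le L$, which proves (6.3).

By (6.3), the values of $Q$ at any two unit vectors of $X_0$ differ by a factor of at most $(L+1)^2$. So $X_0$ carries a Euclidean norm with $\|u\|\le|u|\le(L+1)\|u\|$.

For $x=\alpha z+u\in X$ with $u\in X_0$, we have $|\alpha|\le\|x\|$ and $\|u\|\le2\|x\|$. Therefore
$$\|x\|/\sqrt2\le(\alpha^2+|u|^2)^{1/2}\le(2L+3)\|x\|.$$
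Thus the finite-dimensional subspaces of $E$ are uniformly isomorphic to Euclidean spaces. By Joichi's theorem [10], $E$ is then isomorphic to a Hilbert space. $\square$

## 7. Proof of Theorem 3.1

We use two properties of an $(R,r)$-pair $(A,C)$ in $H$. First (see [16]), every $x$ with $\varrho(x,A)<R$ has a unique nearest point $a\in A$, and
$$\langle n,y-a\rangle\le\frac{\|y-a\|^2}{2R}\qquad\forall y\in A,\tag{7.1}$$
where $n=(x-a)/\|x-a\|$, or $n=0$ if $x=a$.

Second, for every unit vector $e$ there is $b\in C$ such that
$$\langle e,y-b\rangle\le-\frac{\|y-b\|^2}{2r}\qquad\forall y\in C.\tag{7.2}$$
Indeed, if $C+C'=\mathfrak B_r$ and $re=b+b'$ with $b\in C$, $b'\in C'$, then $C\subset\mathfrak B_r(b-re)$, which is (7.2).

**Lemma 7.1.** *Let $A$ be a $K$-smooth multifunction and let $k<k'$ be real numbers. There is $N>0$, depending only on $K,k,k'$, with the following property. If $a\in A(t)$, $\|n\|\le1$, and $\langle n,y-a\rangle\le\frac k2\|y-a\|^2$ for all $y\in A(t)$, then*
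$$\langle n,y-a-V(t,a)(s-t)\rangle\le\frac{k'}2\|y-a\|^2+N\|s-t\|^2\qquad\forall s\in Y,\ \forall y\in A(s).$$

*Proof.* Put $\sigma=\|s-t\|$ and $l=\|y-a\|$. Apply (b) at $(s,y)$ and then (a). We obtain $y'\in A(t)$ with
$$\|y'-y\|\le K\sigma,\qquad\|y-V(t,a)(s-t)-y'\|\le2K\sigma^2+K\sigma l.$$
So the left-hand side of the required inequality is at most
$$\frac k2\|y'-a\|^2+2K\sigma^2+K\sigma l\le\frac k2l^2+(|k|+1)K\sigma l+\Big(\frac{|k|K^2}2+2K\Big)\sigma^2.$$
The mixed term is at most $\frac{k'-k}2l^2$ plus a multiple of $\sigma^2$. $\square$

The next lemma is Kirszbraun's theorem [11] with additional constraints, and its proof follows the classical scheme (see [14]). For $Z=H$, the existence of a selection is closely related to the theorem of J.-E. Martínez-Legaz and B. F. Svaiter [13] on minimal convex functions bounded below by the duality product.

**Lemma 7.2.** *Let $Z$ and $H$ be Hilbert spaces, and put $Q(z,y)=\|y\|^2-\|z\|^2$ on $Z\times H$. Let $\mathcal Q$ be a family of functions, each of which is the sum of $Q$ and a continuous affine function. Assume that*
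$$\Gamma(z)=\{y\in H:\psi(z,y)\le0\ \ \forall\psi\in\mathcal Q\}\ne\emptyset\qquad\forall z\in Z.$$
*Then every $1$-Lipschitz selection $g$ of $\Gamma$ on a subset of $Z$ extends to a $1$-Lipschitz selection on $Z$.*

*Proof.* By Zorn's lemma, it is enough to extend $g$ to one more point $z_0$. We need $y$ such that all functions of $\mathcal Q$, and all functions $Q(\,\cdot-w)$ with $w$ in the graph of $g$, are nonpositive at $(z_0,y)$. Each of these conditions confines $y$ to a closed ball. By weak compactness, it suffices to satisfy finitely many of them.

Let $y_0$ minimize the maximum of these finitely many functions on $\{z_0\}\times H$. By the optimality condition for a maximum of convex functions, the minimal value equals $\min_y\psi(z_0,y)$ for some convex combination
$$\psi=\lambda_0\psi_0+\sum_{j\ge1}\lambda_jQ(\,\cdot-w_j).$$
Here the points $w_j$, $j\ge1$, lie in the graph of $g$, and $\psi_0$ is a convex combination of members of $\mathcal Q$. The first term is omitted if $\lambda_0=0$.

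Completing the square, write $\psi_0=Q(\,\cdot-w_0)-\alpha$ with $w_0=(z',y')$. The function $\psi_0$ is nonpositive on the graph of $\Gamma$. Evaluating it at $(z',y)$ with $y\in\Gamma(z')$ gives $\alpha\ge0$. Evaluating it at $w_j$ gives $Q(w_j-w_0)\le\alpha$. Also $Q(w_i-w_j)\le0$ for $i,j\ge1$, because $g$ is $1$-Lipschitz.

Put $\bar w=(\bar z,\bar y)=\sum_{j\ge0}\lambda_jw_j$. Then
$$\psi(w)=Q(w-\bar w)+\sum_{0\le i<j}\lambda_i\lambda_jQ(w_i-w_j)-\lambda_0\alpha\le Q(w-\bar w)-\lambda_0^2\alpha.$$
Hence $\psi(z_0,\bar y)\le0$, so the minimal value is nonpositive. $\square$

**Proof of Theorem 3.1.** We first map onto a convex superset of $F(t)$ and then project onto $A(t)$. For a single set, such a two-step retraction appears in [3, Theorem 3.4].

Fix $r'$ and $R'$, depending only on $r$ and $R$, with $r<r'<R'<R$. Let $N$ serve in Lemma 7.1 both for $(k,k')=(1/R,1/R')$ and for $(k,k')=(-1/r,-1/r')$. Put
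$$\chi=\frac1{2r'}-\frac1{2R'}>0,\qquad\Lambda=\sqrt{2N/\chi}.$$
Let $\mathcal P$ consist of all functions that are nonpositive on the graph of $F$ and have the form $\|y\|^2-\Lambda^2\|s\|^2$ plus a continuous affine function of $(s,y)$. The set
$$\Gamma(t)=\{y\in H:\psi(t,y)\le0\ \ \forall\psi\in\mathcal P\}$$
is convex and contains $F(t)$.

(1) *If $x\in\Gamma(t)$, then $\varrho(x,A(t))<r'$, and the point of $A(t)$ nearest to $x$ lies in $F(t)$.*

Assume first that $\lambda=\varrho(x,A(t))\le R'$, and take $a$ and $n$ as in (7.1). Fix $i\in I$ and a unit vector $e$, and take $b\in C_i(t)$ as in (7.2). Let $V$ and $W$ be the operator fields of $A$ and $C_i$. By Lemma 7.1, the function of $(s,y)$
$$\langle n,y-a-V(t,a)(s-t)\rangle-\frac{\|y-a\|^2}{2R'}+\langle e,y-b-W(t,b)(s-t)\rangle+\frac{\|y-b\|^2}{2r'}-2N\|s-t\|^2$$
is nonpositive on the graph of $F$. After division by $\chi$ it belongs to $\mathcal P$, so it is nonpositive at $(t,x)$. This means that
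$$\|x-b+r'e\|^2\le r'^2-2r'\lambda+\frac{r'}{R'}\lambda^2.$$
The right-hand side is negative for $\lambda\in[r',R']$, so $\lambda<r'$. It is also at most $(r'-\lambda)^2$. Hence $\|a-b+r'e\|\le r'$, and therefore $\langle e,a\rangle\le\langle e,b\rangle$. As $b\in C_i(t)$ and $e$ is arbitrary, $a\in C_i(t)$. As $i$ is arbitrary, $a\in F(t)$.

We have shown that the continuous function $\varrho(\cdot,A(t))$ takes no value in $[r',R']$ on the convex set $\Gamma(t)$. It vanishes on $F(t)\ne\emptyset$, so it is less than $r'$ on all of $\Gamma(t)$.

(2) *The nearest point is a Lipschitz function of $(t,x)$ on the graph of $\Gamma$.*

Let $x\in\Gamma(t)$ and $x'\in\Gamma(s)$, with nearest points $a\in A(t)$ and $a'\in A(s)$. Put $\sigma=\|s-t\|$, $l=\|a'-a\|$, and $v=V(t,a)(s-t)$. By (7.1), Lemma 7.1, and condition (a),
$$\langle x-a,\ a'-a-v\rangle\le r'\Big(\frac{l^2}{2R'}+N\sigma^2\Big),$$
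$$\langle x'-a',\ a-a'+v\rangle\le r'\Big(\frac{l^2}{2R'}+N\sigma^2\Big)+r'K\sigma(\sigma+l).$$
The sum of the left-hand sides equals $\langle x-x'+a'-a,\ a'-a-v\rangle$, which is at least $l^2-K\sigma l-\|x-x'\|(l+K\sigma)$. With $\gamma=\sigma+\|x-x'\|$, we obtain
$$(1-r'/R')\,l^2\le N'(l\gamma+\gamma^2).$$
Hence $l\le N''\gamma$, where $N'$ and $N''$ depend only on $r,R,K$.

(3) Give $Z=Y\times H$ the norm $(\Lambda^2\|t\|^2+\|x\|^2)^{1/2}$. Apply Lemma 7.2 to the functions
$$((t,x),y)\mapsto\psi(t,y)-\|x-x_0\|^2,\qquad\psi\in\mathcal P,\quad x_0\in H.$$
The set that they define over $(t,x)$ is exactly $\Gamma(t)$. The map $(t,x)\mapsto x$ is a $1$-Lipschitz selection on the graph of $F$. It therefore extends to a $1$-Lipschitz map $g\colon Z\to H$ with $g(t,x)\in\Gamma(t)$.

Let $\pi(t,x)$ be the point of $A(t)$ nearest to $g(t,x)$. By (1), $\pi(t,x)\in F(t)$. If $x\in F(t)$, then $\pi(t,x)=x$. By (2), $\pi$ is Lipschitz with a constant depending only on $r$, $R$, and $K$. $\square$
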